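# A Convexity Dichotomy for Verifying Control Invariance of Compact Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is control invariant if, from each of its states, some input keeps the system inside it. Panja and Platzer give proof rules for this property over arbitrary compact input sets and propose completeness as the next goal. This paper determines how far that program can go for polynomial dynamics, measurable inputs, and compact semialgebraic safe sets. Fix a compact semialgebraic input set and consider control-affine systems. If the input set is convex, the classical viability theorem makes control invariance decidable. We prove that for *every* nonconvex input set the problem is $\Pi^1_2$-complete. This holds even for one fixed system that switches between two linear modes. Next, for inputs in a cube that enter the dynamics polynomially, the problem remains $\Pi^1_2$-complete when the safe set is the unit ball and the control barrier function inequality holds everywhere. In these settings no sound and complete calculus exists, nor does any complete criterion that asks for differentiable functions satisfying pointwise inequalities. Lastly, a control invariant set may admit no Borel measurable choice of safe solutions.

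## 1 Introduction

Safety arguments for control systems usually rest on a set that the controller need never leave. For polynomial differential equations without inputs, invariance of a semialgebraic set is decidable [12] and is completely axiomatized in differential dynamic logic (dL) [16]. Panja and Platzer [15] begin a corresponding development for systems with inputs. Their *comparison invariants*, which include control barrier functions (CBFs) [1], ask at each state for an input satisfying an inequality on a Lie derivative. They require only compactness of the input set, and they leave completeness to future work.

Convexity is known to matter. For control-affine systems with convex inputs, a pointwise tangency condition characterizes control invariance [3]. With inputs in $\{-1,1\}$, the CBF inequality can hold on a disc that is not control invariant [9]. This leaves open whether a finer test could handle nonconvex inputs, at least for a switch between two modes. Higher Lie derivatives, vector comparison functions, and differential ghosts are natural candidates. We show that none of them can be complete.

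Two features make a lower bound difficult. Control invariance of a compact set is a local property, so a simulated computation must fit into an arbitrarily short time, in which two modes are almost constant vectors. It also concerns every state, including those that encode nothing. Our construction stores data in the *positions at which the system has switched*, and keeps only finitely many power sums of these positions in the state.

**Contributions.** Throughout, inputs are measurable and safe sets are compact and semialgebraic.

1. We construct a two-mode system whose local viability at distinguished states encodes infinite computations, while all other states are viable (Theorem 1).
2. For control-affine polynomial systems, we prove $\Pi^1_2$-completeness for every nonconvex compact semialgebraic input set. With the known convex case, this is a dichotomy (Theorem 2).
3. For systems polynomial in an input from a cube, we show that validity of the premises of the comparison invariant and CBF rules does not lower the complexity, even for the unit ball (Theorem 3).
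4. We rule out complete certificates and Borel controllers in these settings (Corollaries 1 and 2).

## 2 Background: Control Invariance

### 2.1 Control Systems

We consider systems $x'=f(x,u)$ with $u\in U$, where $f$ is polynomial with rational coefficients and $U$ is nonempty, compact, and semialgebraic. Semialgebraic sets are given by first-order formulas of real arithmetic with rational coefficients. An *input* is a Lebesgue measurable function into $U$, and solutions are absolutely continuous.

**Definition 1** (Control Invariance). Let $S$ be compact. A solution is *safe* if it stays in $S$. A state is *locally viable* if it starts a safe solution on $[0,T]$ for some $T>0$, and *viable* if it starts one on $[0,\infty)$. The set $S$ is *control invariant* if all its states are viable.

**Lemma 1** (Local Viability). *A compact set is control invariant if and only if all its states are locally viable. For semialgebraic $S$, this is a $\Pi^1_2$ property of $(f,U,S)$.*

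*Proof.* Suppose all states are locally viable. By Zorn's lemma, each state has a maximal input, defined on some $[0,T)$, with a safe solution. If $T<\infty$, the solution is Lipschitz and has a limit in $S$, from which it can be continued. Hence $T=\infty$. The converse is immediate.

Code states, inputs, and solutions by rapidly converging sequences of rational points, step functions in $L^1$, and polygons in the uniform norm. The input constraint, the integral equation, and safety are arithmetical conditions on the codes. They are preceded by "for every state there exist a time, an input, and a solution". ∎

**Lemma 2** (Viability Theorem [3]). *If $U$ is convex and $f$ is affine in $u$, a compact set $S$ is control invariant if and only if for every $x\in S$ there is $u\in U$ with*
$$\liminf_{\varepsilon\downarrow0}\ \operatorname{dist}(x+\varepsilon f(x,u),S)/\varepsilon=0.$$

### 2.2 Comparison Invariants

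Omitting its clock variable, rule sCI of [15] has two premises. The function $\eta$ must be locally Lipschitz, nondecreasing, and zero at zero. The evolution domain $Q$ must imply
$$\exists u\in U\ \ \dot h+\eta(h)\ge0,$$
where $\dot h$ is the Lie derivative of $h$. Rule cbf also requires $\eta$ to be strictly increasing. Both conclude $h\ge0\vdash\exists u\,[x'=f(x,u)\ \&\ Q]\,h\ge0$. In dL this $u$ is constant along the solution, and under that reading sCI is unsound.

**Counterexample 1.** Take $x'=u-y$, $y'=1$, $U=[-1,1]$, $Q\equiv y^2\le1$, $h=-x^2$, and $\eta=0$. The choice $u=y$ proves the second premise. From $x=y=0$, a constant input gives $x(t)=ut-t^2/2$, so $h<0$ for small $t>0$.

We therefore read the conclusion as control invariance in the sense of Definition 1, as is usual for CBFs.

### 2.3 Analytical Hierarchy

Completeness refers to computable many-one reductions. Below, $\alpha\in\{0,1\}^{\mathbb N}$ and $\beta\in\mathbb N^{\mathbb N}$. Given a computable predicate $R$, call $\beta$ a *witness* for $\alpha$ if $R(\alpha|n,\beta|n)$ holds for all $n$. We use the following standard facts [14].

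* **(H1)** There are uniformly computable predicates $R_e$ such that $\{e:\text{every }\alpha\text{ has an }R_e\text{-witness}\}$ is $\Pi^1_2$-complete. A $\Pi^1_2$-complete set is not $\Sigma^1_2$.
* **(H2)** The relation $\beta\in\Delta^1_1(\alpha)$ is $\Pi^1_1$. For every Borel map $\Phi:\{0,1\}^{\mathbb N}\to\mathbb N^{\mathbb N}$ there is an $\alpha$ with $\Phi(\alpha)\in\Delta^1_1(\alpha)$, namely any $\alpha$ coding $\Phi$.

## 3 Counter Machines

We begin with a discrete model whose step relation is compact. For this purpose, counters may take nonintegral and infinite values.

**Definition 2** (Counter Machine). A *machine* has a parameter $p\in[0,1]$, counters $c_0,\dots,c_k\in[0,\infty]$ with $k\ge2$, and a finite directed graph. Each edge does one of the following:

* nothing;
* increments a counter, or decrements a counter that is at least 1;
* tests $c_j=0$, $c_1\le pc_2$, or $c_1\ge pc_2$.

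A *configuration* consists of a node and counter values. A *run* is a sequence of steps starting from any configuration. An infinite run is *progressive* if $c_0$ is always finite and tends to infinity.

Put $y_j=1/(1+c_j)\in[0,1]$. A step changes each $y_j$ by one of the Lipschitz maps
$$y\mapsto y,\qquad y\mapsto \frac{y}{1+y},\qquad y\mapsto\frac{y}{1-y}\quad(y\le\tfrac12).\tag{1}$$
The test $c_1\le pc_2$ becomes $(1-y_1)y_2\le p(1-y_2)y_1$. We take this as its definition for infinite counters, and treat the reverse test likewise. The step relation is then compact and semialgebraic, jointly with $p$.

Let $\pi(\alpha)=\sum_{i\ge0}2\alpha(i)3^{-i-1}$ parametrize the Cantor set, and put
$$A_R=[0,1]\setminus\{\pi(\alpha):\alpha\text{ has no witness}\}.$$
The *Cantor interval* of a binary word is the smallest closed interval containing $\pi(\alpha)$ for all $\alpha$ extending it.

**Lemma 3** (Progressive Runs). *For every computable $R$ there is a machine with the following properties.*

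1. *If $p\in A_R$, it has a progressive run in which $c_0$ starts at 1 and never decreases.*
2. *If it has a progressive run for $p$, then $p\in A_R$. For $p=\pi(\alpha)$, a witness for $\alpha$ is a Borel function of the run.*
3. *It has a node $\bot$ with a loop that does nothing.*

*Proof (Sketch).* The machine repeatedly extends a guessed prefix of $\alpha$ and of a witness, checks it against $p$ and $R$, and increments $c_0$. The full proof is in Appendix A.1. ∎

## 4 Two-Mode Systems

Fix $R$ and its machine. Put $B=k+2$, $K=2B+3$, and $D=K+1$.

### 4.1 Tokens

Let $\gamma(a)=(a^2,a^4,\dots,a^{2D})$, with derivative $\partial\gamma$. Our system has state $(a,\xi,\tau,p)\in\mathbb R\times\mathbb R^D\times\mathbb R\times\mathbb R$ and one scalar input:
$$a'=u,\qquad \xi'=\tfrac12(u-1)\,\partial\gamma(a),\qquad \tau'=1-\tau,\qquad p'=0.\tag{2}$$
The quantity $\zeta=\xi-\gamma(a)$ satisfies $\zeta'=-\tfrac12(u+1)\,\partial\gamma(a)$. Thus $u=1$ conserves $\xi$, and $u=-1$ conserves $\zeta$.

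For a tuple $\theta$ of nonnegative numbers, called *tokens*, put $m(\theta)=\sum_i\gamma(\theta_i)$. We will have $\xi=m(\theta)$. One may picture $a$ as a head that leaves all tokens parked when it moves right, and carries one token at position $|a|$ when it moves left. Newton's identities and the Vandermonde determinant give two facts.

* **(P1)** For $n\le D$, a multiset of $n$ tokens is determined by the first $n$ coordinates of $m(\theta)$.
* **(P2)** For $n\le D$ distinct positive tokens, the vectors $\partial\gamma(\theta_i)$ are linearly independent, even when truncated to their first $n$ coordinates.

### 4.2 Safe Set

Runs are stored in the ratios of consecutive tokens. Assign distinct rational *markers* $\mu_q\in(5/2,3]$ to the nodes $q$. The *block* of a configuration is the word of $B$ letters
$$\mu_q,\quad 2+y_0/2,\quad\dots,\quad 2+y_k/2.$$
The *code* of a run is the concatenation of its blocks. All letters lie in $[2,3]$, and the markers are exactly those above $5/2$. A *factor* of a word is a contiguous subword.

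**Definition 3** (Windows). Let $X$ consist of the points $(\theta,\tau,p)\in[0,1]^{K+2}$ for which there are a run of four configurations for $p$ and a factor $r_1\dots r_{K-1}$ of its code such that

* $\theta_i=r_i\theta_{i+1}$ for $1\le i<K$, and
* $\theta_1\le y_0\le\tau$ in each of the four configurations.

We call $\theta$ a *window*.

The set $X$ is compact and semialgebraic, since it is a projection of such a set. Membership persists when $\tau$ increases within $[0,1]$. A window is either zero or has positive, strictly decreasing tokens.

**Definition 4** (Safe Set). Each $(\theta,\tau,p)\in X$ contributes three arcs of states $(a,\xi,\tau,p)$:
$$\begin{array}{lll}
\text{parking arc:}&\xi=m(\theta),&-\theta_1\le a\le\theta_K,\\
\text{bottom arc:}&\xi=m(\theta)-\gamma(\theta_K)+\gamma(a),&-\theta_K\le a\le\theta_K,\\
\text{top arc:}&\xi=m(\theta)-\gamma(\theta_1)+\gamma(a),&-\theta_1\le a\le0.
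\end{array}$$
Let $S_+$ be the union of the parking arcs, $S_-$ the union of the other arcs, and $S=S_+\cup S_-$. For a closed rational interval $J\subseteq[0,1]$, put $S_J=S\cap\{p\in J\}$.

These sets are compact and semialgebraic. A state of $S$ has $\xi=0$ exactly when its window is zero, and then $a=0$. The loop at $\bot$ with $y_0=0$ shows that $(0,0,\tau,p)\in S$ for all $\tau,p\in[0,1]$.

### 4.3 Safe Solutions

In this subsection the input set is any compact semialgebraic $V\subseteq\mathbb R\setminus\{0\}$ containing $1$ and $-1$.

**Lemma 4** (Waiting). *Every state of $S$ with $\xi\ne0$ is viable.*

*Proof.* On a bottom or top arc, use $u=-1$ until the left end, which lies on the parking arc of the same window. On the parking arc, use $u=1$ until $a=\theta_K$. Then repeat the *waiting loop*, which follows the bottom arc to $-\theta_K$ and the parking arc back. Each loop takes time $4\theta_K>0$. These moves are safe because $\tau$ is nondecreasing and stays in $[0,1]$. ∎

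**Lemma 5** (From Runs to Solutions). *The state $(0,0,\tau,p)\in S$ is viable if $\tau>0$ or $p\in A_R$.*

*Proof (Sketch).* An infinite run determines a geometrically decreasing sequence of tokens. The solution visits its windows in reverse order, each time adding a larger token and removing the smallest. Waiting loops let the clock $\tau$ catch up with $y_0$. For $\tau>0$, the constant run at $\bot$ suffices. The full proof is in Appendix A.2. ∎

The converse must account for arbitrary measurable inputs. The next lemma is the key step.

**Lemma 6** (Forced Modes). *Along a safe solution, at almost every time with $\xi\ne0$, membership in $S_+$ implies $u=1$, and membership in $S_-$ implies $u=-1$.*

*Proof (Sketch).* By (P2), any other input would move exactly one parked token. This is impossible because each ratio is either a marker or is tied by (1) to a ratio $B$ places away. The full proof is in Appendix A.3. ∎

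**Lemma 7** (From Solutions to Runs). *A safe solution on $[0,T]$ from $(0,0,0,p)$ determines a progressive run for $p$. The run is a Borel function of the solution.*

*Proof (Sketch).* Lemma 6 makes the input piecewise constant away from time zero. Read backwards, the windows slide along the code of one infinite run. The constraint $0<\theta_1\le y_0\le\tau$ makes that run progressive. The full proof is in Appendix A.4. ∎

**Theorem 1** (Two-Mode Simulation). *Under system (2) with input set $V$, the states of $S$ that are not locally viable are exactly $(0,0,0,p)$ with $p\in[0,1]\setminus A_R$. Hence $S_J$ is control invariant if and only if $J\subseteq A_R$.*

*Proof.* Combine Lemmas 3, 4, 5, and 7. Since $p$ is constant, a safe solution starting in $S_J$ remains there. ∎

## 5 Control Invariance

We now fix one predicate. Let $R(\alpha|n,\beta|n)$ hold if $\alpha|n$ consists of zeros, or if $\alpha|n=0^e1w$ and $R_e(w,\beta|\ell)$ holds, where $\ell$ is the length of $w$. Let $J_e$ be the Cantor interval of $0^e1$. By (H1),
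$$\{e:J_e\subseteq A_R\}\ \text{ is }\Pi^1_2\text{-complete}.\tag{3}$$

### 5.1 Convexity Dichotomy

**Theorem 2** (Convexity Dichotomy). *Fix a nonempty compact semialgebraic input set $U$. Consider the problem of whether a given compact semialgebraic set is control invariant, with measurable inputs, under a given control-affine polynomial system with input set $U$.*

1. *If $U$ is convex, the problem is decidable.*
2. *If $U$ is not convex, it is $\Pi^1_2$-complete, already for one fixed system.*
3. *For $U=\{-1,1\}$, that system can be taken to be $x'=(A_0+uA_1)x$ with integer matrices $A_0,A_1$.*

*Proof.* Part 1 is classical: the condition in Lemma 2 is a first-order sentence of real arithmetic. Lemma 1 gives the upper bound in the other parts.

For part 2, a closed set containing all midpoints of its points is convex. So there are $u_+,u_-\in U$ whose midpoint $u_0$ is not in $U$. They can be chosen with real algebraic coordinates, because this is a first-order condition. Put
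$$w=\tfrac12(u_+-u_-),\qquad w^*=w/|w|^2,\qquad v=w^*\cdot(u-u_0).$$
Drive (2) with $v$. Add a vector state $z$ with $z'=u-u_0-vw$, and require $z=0$ in the safe set. Make the coordinates of $u_0,w,w^*$ state variables with derivative zero, fixed to their values by the safe set. The resulting system is control-affine with rational coefficients.

An input preserves $z=0$ exactly when $u=u_0+vw$ almost everywhere. The available values of $v$ thus form the compact set $V=\{v:u_0+vw\in U\}$, which contains $\pm1$ and excludes $0$. Theorem 1 and (3) give hardness.

For part 3, replace $a$ by its powers $a_j=a^j$ for $0\le j\le2D-1$, and impose these relations in the safe set. They are preserved by the dynamics
$$a_0'=0,\quad a_j'=j\,u\,a_{j-1},\quad \xi_j'=j(u-1)a_{2j-1},\quad \tau'=a_0-\tau,\quad p'=0,$$
which have the required form. ∎

### 5.2 Comparison Invariants

The sets $S_J$ have empty interior and a complicated shape. If the input may enter polynomially, all of that complexity can be moved into the dynamics.

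**Definition 5** (Certified Ball). A polynomial system $y'=f(y,u)$ with $U=[-1,1]^\ell$ *has a certified ball* if $h=1-|y|^2$ satisfies
$$\forall y\ \exists u\in U\ \ \dot h+h\ge0.$$

This condition is decidable. It makes all premises of sCI and cbf valid, with $\eta(h)=h$ and $Q\equiv\mathit{true}$. Moreover, $\nabla h\neq0$ on the boundary of the ball.

**Theorem 3** (Certified Balls). *Among systems with a certified ball, control invariance of $\{h\ge0\}$ with measurable inputs is $\Pi^1_2$-complete. This holds with a fixed number of states, a fixed number of inputs, and bounded degree.*

*Proof (Sketch).* We extend the two modes on $S_J$ to a differential inclusion on the whole space, with nonempty values and no new obstruction to local solvability. We then place it on the unit sphere so that any forbidden velocity makes $h$ decrease. Nonemptiness gives the certificate, while control invariance requires actual solutions. The full proof is in Appendix A.5. ∎

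## 6 Consequences

### 6.1 Certificates

Call a set of instances a *criterion* if it has the form $\{i:\exists\chi\in\mathbb N^{\mathbb N}\ P(i,\chi)\}$ with $P$ in $\Pi^1_1$. Here $\chi$ is a certificate, which may contain countably much information.

Provability in an effective calculus is a criterion. This remains so with an oracle for true first-order arithmetic or with the $\omega$-rule, since well-foundedness of a countable proof tree is $\Pi^1_1$.

Another criterion is the existence of finitely many $C^1$ barrier and comparison functions satisfying pointwise inequalities between their values and Lie derivatives, with inputs quantified over $U$. Such functions have countable codes. By compactness of $U$, each inequality is arithmetical in these codes and the state.

**Corollary 1** (No Complete Criterion). *No criterion accepts exactly the control invariant instances, either for a nonconvex $U$ in Theorem 2 or among the systems of Theorem 3.*

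*Proof.* Every criterion is $\Sigma^1_2$, so (H1) applies. ∎

In particular, no side condition of this kind makes sCI or cbf both sound and complete on the systems of Theorem 3.

### 6.2 Controllers

**Corollary 2** (No Borel Controller). *There are a polynomial system with input set $\{-1,1\}$ and a compact semialgebraic control invariant set such that no Borel map assigns to each state of the set a safe solution on $[0,1]$ starting there.*

*Proof.* By (H2), the relation $\beta\notin\Delta^1_1(\alpha)$ is $\Sigma^1_1$. Write it in normal form and pair $\beta$ with the existentially quantified sequence. This gives a computable $R$ for which every $\alpha$ has a witness, but none in $\Delta^1_1(\alpha)$.

For this $R$ we have $A_R=[0,1]$, so $S$ is control invariant by Theorem 1. Suppose a Borel choice of safe solutions exists, and apply it to $(0,0,0,\pi(\alpha))$. Lemmas 7 and 3 then give a Borel map sending each $\alpha$ to a witness, contradicting (H2). ∎

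## 7 Related Work

*Control Invariance.* The convex half of Theorem 2 follows from viability theory [3] and is not new. The closest negative result is due to Hirsch, Fernández Fisac, and Herbert [9]. They give a planar Lipschitz system with inputs $\pm1$ for which a CBF fails to certify the closed unit disc. Theorem 3 shows that recognizing such failures, for polynomial systems with more states and inputs, is as hard as the general problem. Villanueva and Houska [17] prove coNP-completeness for polytopes under discrete-time linear dynamics.

*Undecidability in Dynamical Systems.* Krishna et al. [11] simulate counter machines in nonconvex safe sets to prove undecidability of a reach-avoid problem. Their schedules are finite, and their number of modes grows with the machine. Korda [10] proves undecidability of Lyapunov stability for polynomial vector fields. We are not aware of a published undecidability result for control invariance of a compact set under two modes.

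*Infinite Computations.* The use of recurrence in nondeterministic computations for analytical lower bounds is due to Harel [8]. Asarin and Maler [2] and Bournez [5] compress infinite computations into finite time through shrinking copies of a configuration. Accumulating switching times go back to Fuller [7], and recovery of finitely many points from their moments goes back to Prony. Our construction combines these ideas, using power sums as a queue that two modes can operate exactly.

## 8 Conclusion

For control-affine polynomial systems with measurable inputs and compact semialgebraic data, convexity of the input set is the exact boundary of decidability for control invariance. On the nonconvex side, the problem reaches the general $\Pi^1_2$ upper bound. Within this class, a complete axiomatization must therefore assume convexity or restrict the dynamics or the sets.

Two questions remain open. The inputs in Lemma 5 switch infinitely often near time zero, so our proofs do not classify the problem for controllers with finitely many switches in finite time. Also, Theorem 2 uses sets with empty interior and Theorem 3 uses many inputs. We do not know whether control invariance of a ball under two modes is decidable.

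## A Proofs

### A.1 Counter Machines

*Proof (Lemma 3).* We assign to each finite word $w$ of natural numbers a closed rational interval $I_w$, possibly empty. Fix a computable list of the closed rational subintervals of $[0,1]$ that miss the Cantor set. Such a list exists because disjointness is semidecidable by compactness.

* The empty word receives $[0,1]$.
* A word beginning with $j+1$ receives the $j$th interval of the list.
* The word $(0,\,2\beta_0+\alpha_0,\dots,2\beta_{n-1}+\alpha_{n-1})$, with $\alpha_i\in\{0,1\}$, receives the Cantor interval of $\alpha_0\dots\alpha_{n-1}$ if $R$ holds on all pairs of equally long prefixes. Otherwise it receives the empty set.

The assignment is computable, and $I_{wj}\subseteq I_w$. We have $p\in A_R$ exactly when some infinite sequence satisfies $p\in I_w$ for all its prefixes $w$. For $p=\pi(\alpha)$, such a sequence lists a witness for $\alpha$.

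Fix a computable bijection between words and natural numbers. The machine has a node $q_0$, from which it performs the following *round*.

1. Test $c_2=\dots=c_k=0$. Transfer $c_1$ to $c_2$ one unit at a time, leaving the loop by the test $c_1=0$, and transfer it back. This can finish only if $c_1\in\mathbb N$.
2. Read $c_1$ as a word $w$. Guess $j$ by a loop of increments, and compute $I_{wj}$.
3. Block if this interval is empty. Otherwise test $p\in I_{wj}$, loading the numerator and denominator of each endpoint into $c_1$ and $c_2$.
4. Leave the number of $wj$ in $c_1$ and clear $c_2,\dots,c_k$. Increment $c_0$ and return to $q_0$.

These operations can be programmed because counter machines compute all computable functions [13]. No other edge touches $c_0$. Add a separate node $\bot$ with its loop.

If $p\in A_R$, start at $q_0$ with the empty word and $c_0=1$, and guess a suitable infinite sequence. This gives property 1. Conversely, a progressive run completes infinitely many rounds. The words held at its visits to $q_0$ extend one another, and $p$ lies in the interval of every word after the first. By nesting, their union satisfies $p\in I_w$ for all prefixes $w$. This union is a Borel function of the run, which gives property 2. ∎

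### A.2 From Runs to Solutions

*Proof (Lemma 5).* Let $\tau_0$ be the initial clock value. If $\tau_0>0$, take the constant run at $\bot$ with $y_0=\min(\tau_0,1/2)$. Otherwise take the run from Lemma 3(1). In both cases the values $y_0^{(n)}$, $n\ge0$, are nonincreasing and satisfy
$$y_0^{(0)}/(n+1)\le y_0^{(n)}\le1/2.$$

Let $r_1r_2\dots$ be the code of the run. Define
$$\theta_1=y_0^{(0)}/4,\qquad \theta_{i+1}=\theta_i/r_i,\qquad W_i=(\theta_i,\dots,\theta_{i+K-1}).$$
The $2B+2$ ratios of $W_i$ lie in the four blocks starting with the block of $r_i$. These configurations have indices at most $i+2$, and
$$\theta_i\le 2^{-i-1}y_0^{(0)}\le y_0^{(0)}/(i+3).$$
Let $d_i$ be the value of $y_0$ in the first of the four, and put $d_0=d_1$. Then $(W_i,\tau,p)\in X$ whenever $d_i\le\tau\le1$.

*Stage $i$* starts with $a=0$ and $\xi=m(W_i)-\gamma(\theta_i)$, and consists of four moves.

1. Follow the top arc of $W_i$ to $a=-\theta_i$.
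2. Follow its parking arc to $a=\theta_{i+K-1}$.
3. Perform the least number of waiting loops that takes time at least $2(d_{i-1}-d_i)$.
4. Follow its bottom arc to $a=0$.

For $i\ge2$, stage $i$ ends at the values of $(a,\xi)$ where stage $i-1$ starts. It lasts at most $2(d_{i-1}-d_i)+8\theta_i$, so the total duration is finite. Concatenate the stages in the order $\dots,3,2,1$. As $t\downarrow0$ we have $(a,\xi)\to(0,0)$. With $\tau(t)=1-(1-\tau_0)e^{-t}$, we obtain a solution from $(0,0,\tau_0,p)$.

It remains to check $\tau\ge d_i$ during stage $i$. If $\tau_0>0$, then $\tau\ge\tau_0\ge d_i$. If $\tau_0=0$, then $d_i\to0$, and stage $i$ starts no earlier than
$$\sum_{l>i}2(d_{l-1}-d_l)=2d_i.$$
Hence $\tau\ge1-e^{-2d_i}\ge d_i$, using $d_i\le1/2$. The solution is therefore safe. It ends with $\xi\ne0$, and Lemma 4 continues it forever. ∎

### A.3 Forced Modes

*Proof (Lemma 6).* Let $C$ be the set of times at which the state is in $S_+$ and $\xi\neq0$. For $t\in C$, write $\xi(t)=m(\theta(t))$. By (P1), (P2), and the inverse function theorem, $\theta(t)$ is locally a smooth function of the first $K$ coordinates of $\xi(t)$.

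A Lipschitz function has derivative zero almost everywhere on its zero set. Since $a'=u\ne0$, we have $a\ne0$ almost everywhere. Thus almost every $t\in C$ is a nonisolated point of $C$ at which $a\ne0$ and (2) holds. At such a time, $\theta$ has a derivative along $C$, and
$$\tfrac12(u-1)\,\partial\gamma(a)=\sum_{i=1}^K\theta_i'\,\partial\gamma(\theta_i).$$

Suppose $u\ne1$. We have $\partial\gamma(a)=\pm\partial\gamma(|a|)$ and $D=K+1$. By (P2), $|a|$ equals some $\theta_i$, and $\theta_i'$ is the only nonzero token derivative. A ratio $r$ of consecutive tokens involving $\theta_i$ therefore has nonzero derivative. All ratios not involving $\theta_i$ have derivative zero.

Choose $t_n\to t$ in $C\setminus\{t\}$. Pass to a subsequence on which the finite data in Definition 3 are constant: the nodes, the edges, and the position of the factor. If $r$ is a marker, it is constant along this sequence, a contradiction.

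Otherwise $r$ is a counter letter. The ratio word has at least $2B$ letters, so it contains a letter $\hat r$ exactly $B$ places from $r$. These letters encode the same counter in consecutive configurations. By (1), $r=\varphi(\hat r)$ for a fixed Lipschitz map $\varphi$, along the sequence and in the limit. Since $B\ge2$, the ratio $\hat r$ does not involve $\theta_i$. Hence
$$r(t_n)-r(t)=o(|t_n-t|),$$
again a contradiction. So $u=1$.

On $S_-$ we have $\zeta=m(\omega)$, where $\omega$ is a window without its first or last token. It has $K-1$ distinct positive tokens, and its ratios form a factor of length $2B+1$ of the code of a run. The same argument applies to $\zeta'=-\tfrac12(u+1)\partial\gamma(a)$, with the choice of omitted token included in the finite data. It gives $u=-1$. ∎

### A.4 From Solutions to Runs

*Proof (Lemma 7).* The coordinate $\xi$ vanishes on no time interval, since $a$ would vanish there too, while $u\ne0$. Let $I=(t_0,t_1)$ be a maximal open subinterval of $(0,T)$ on which $\xi\ne0$.

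*Step 1: the input is locally piecewise constant.* Call a component of the open set of times in $I$ at which the state is outside $S_-$ a *rest*. During a rest the state is in $S_+$. By Lemma 6, $u=1$ almost everywhere there, so the window $\theta$ is constant. Outside the rests, $u=-1$ almost everywhere in $I$.

At an endpoint of a rest lying in $I$, the state is in $S_+\cap S_-$. By (P1), $\theta$ consists of $|a|$ and $K-1$ tokens whose consecutive ratios are at most 3. Deleting any token other than $\theta_1$ or $\theta_K$ leaves a ratio of at least 4. Together with $-\theta_1\le a\le\theta_K$, this gives
$$a\in\{-\theta_1,\,-\theta_K,\,\theta_K\}.$$
A rest with both endpoints in $I$ therefore lasts at least $2\theta_K$. Since $\xi_1\le K9^K\theta_K^2$, the token $\theta_K$ is bounded below on rests meeting a given compact subinterval of $I$. Only finitely many rests can meet that subinterval.

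*Step 2: consecutive rests.* Suppose a rest with window $\theta$ ends at $a$, and the next, with window $\hat\theta$, begins at $\hat a\le a$. Since $\zeta$ is constant between them, deleting $|a|$ from $\theta$ and $|\hat a|$ from $\hat\theta$ gives the same tuple. If $|a|=\theta_1$, then $a=-\theta_1$ and $|\hat a|\ge\theta_1$, so $|\hat a|=\hat\theta_1$. There are thus two possibilities.

* The token at one end is replaced at that same end. The *middle* $(\theta_2,\dots,\theta_{K-1})$ is unchanged.
* A *shift* occurs: $\hat\theta=(\hat\theta_1,\theta_1,\dots,\theta_{K-1})$.

In both cases $\hat\theta_2\ge\theta_2$. The token $\theta_2$ is never the one deleted at the end of a rest. It follows that $\xi_1\ge\theta_2^2$ from the beginning of that rest until $t_1$.

*Step 3: the solution never returns to $\xi=0$.* If $I$ contains a rest, Step 2 gives $\xi(t_1)\ne0$. Otherwise $\zeta$ is constant on $I$ and $\xi_1\ge\zeta_1>0$, with the same conclusion. Maximality forces $t_1=T$. So there is only one maximal interval, and since $\xi$ vanishes on no interval, it is $(0,T)$.

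*Step 4: extracting the run.* No rest begins at time zero, because $\xi(0)=0$. Every interval $(0,\varepsilon)$ meets a rest, since otherwise $\xi_1\ge\zeta_1$ would have a positive lower bound there. Hence the rests accumulate at zero. Their tokens tend to zero, so infinitely many shifts occur.

Read the rests backwards, starting with the last one that begins before $T/2$. At each shift the middle loses its largest token and gains a new smallest token. The middles are therefore the successive windows of $K-2$ tokens in one infinite decreasing sequence.

Consider the word of ratios of this sequence. Each of its factors of length $K-3=2B$ is a factor of the code of a run for $p$. Markers are recognizable by their size and occur exactly $B$ places apart. After deleting the letters before the first marker, the word splits into blocks, and any two consecutive blocks encode a step. This gives an infinite run.

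Each block lies in the window of some rest, so it is one of the four configurations of Definition 3 for that window. It satisfies $0<\theta_1\le y_0\le\tau(t)$ at times $t$ in that rest. For later blocks these times tend to zero, and so does $\tau(t)$. Thus $y_0$ is positive and tends to zero, which means the run is progressive.

Finally, the endpoints and windows of the successive rests are Borel functions of the solution. So is the run read from them. ∎

### A.5 Certified Balls

*Proof (Theorem 3).* Lemma 1 gives the upper bound. For hardness, we construct from $J$ a system with a certified ball that is control invariant exactly when $S_J$ is control invariant under (2) with inputs $\pm1$. Theorem 1 and (3) then finish the proof.

*Step 1: a differential inclusion.* Write $x$ for the state of (2) and $F_\pm(x)$ for its two modes. The continuous function
$$\kappa(x)=\operatorname{dist}(x,S)+\operatorname{dist}(p,J)$$
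vanishes exactly on $S_J$. Add a scalar coordinate $w$ and put $z=(x,w)$. Let $\Gamma(z)$ consist of the velocities
$$(F_\pm(x),0)\ \text{ if }\kappa(x)=w=0,\qquad (0,1)\ \text{ if }w\le\kappa(x),\qquad (0,-1)\ \text{ if }w\ge-\kappa(x).$$
Its values are nonempty and uniformly bounded. Its graph is closed and semialgebraic, jointly with the endpoints of $J$.

Every $z\notin S_J\times\{0\}$ starts a local solution of $z'\in\Gamma(z)$. If $w\ne0$, move $w$ towards zero. If $w=0$, then $\kappa(x)>0$, and we may increase $w$.

A solution starting in $S_J\times\{0\}$ cannot leave that set. After a last exit time, $x$ would be constant, so $\kappa(x)=0$ and $w\ne0$. The only permitted velocity would then decrease $|w|$, which is impossible starting from zero. Hence $w'=0$ almost everywhere, and $x$ is a safe two-mode solution. Conversely, every safe two-mode solution solves the inclusion with $w=0$.

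By Lemma 1, every $z$ starts a local solution if and only if $S_J$ is control invariant. Divide all coordinates by a fixed large integer. We may then assume that $S\times\{0\}$ lies in the open unit ball and that all values of $\Gamma$ lie in the unit cube.

*Step 2: a polynomial description.* There is a rational polynomial $E\ge0$ such that
$$v\in\Gamma(z)\iff\exists s\in[-1,1]^N\ \ E(z,v,s)=0,\tag{4}$$
and $E$ depends on $J$ only through substitution of its endpoints.

To obtain $E$, apply the finiteness theorem [4, Theorem 2.7.2] over the real algebraic numbers. It writes the joint graph as a finite union of sets defined by weak polynomial inequalities. Represent each algebraic coefficient by an integer multiple of a new variable in $[-1,1]$, fixed by its minimal polynomial and an isolating interval. Replace each inequality $g\ge0$ by $g=s^2(1+g^2)$ with a new $s\in[-1,1]$. Sums of squares express conjunctions, and products express unions. This is done once, independently of $J$.

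*Step 3: the system.* Use the state $y=(z,\rho)$, the input $(v,s)$ in a cube, and $h=1-|z|^2-\rho^2$. Define
$$z'=\rho^2v+\tfrac12hz,\qquad \rho'=-\rho\,(z\cdot v)+\rho E(z,v,s)+\tfrac12h\rho.$$
Direct calculation gives
$$\dot h=-2\rho^2E-h(1-h).$$
By (4), at every state some input has $E=0$. For this input, $\dot h+h=h^2\ge0$. So the ball is certified.

Interior states of the ball are locally viable. Boundary states with $\rho=0$ are equilibria. Consider a boundary state with $\rho\ne0$, so that $|z|<1$.

A safe solution from this state has $\dot h\le0$, and therefore $h\equiv0$. While $\rho\ne0$, this forces $E=0$ almost everywhere, so $z'=\rho^2v$ with $v\in\Gamma(z)$. The time change $\sigma=\int\rho^2\,dt$ gives a local solution of the inclusion.

Conversely, take a local solution of the inclusion with $|z|<1$. Put $\rho=\pm\sqrt{1-|z|^2}$, with the initial sign, and reverse the time change. Filippov's selection lemma [6] provides a measurable $s$ satisfying (4) along the solution. This gives a safe solution on the sphere.

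By Lemma 1, the ball is control invariant exactly when every $z$ with $|z|<1$ starts a local solution of the inclusion. By Step 1, this holds exactly when $S_J$ is control invariant. The dimensions and the degree bound do not depend on $J$. ∎
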